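# ON THE SMOOTHED POLYNOMIAL CONVERGENCE OF THE ALTERNATING LEAST SQUARES METHOD WITH A RANDOM WALK START

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating least squares (ALS) method for rank-one tensor approximation is known to converge, but for unstructured tensors the known proofs give no polynomial bound on the time this takes. This paper proposes a starting strategy under which the time is polynomial in the sense of smoothed analysis. The first sweeps are applied to the successive positions of a random walk that ends at the given tensor, and all later sweeps are ordinary ALS. Take any tensor of fixed order with $N$ entries, perturbed by Gaussian noise of relative size $\sigma$. With probability at least $1-\varepsilon$, the iterates come within $\eta$ of a strict locally best rank-one approximation after $\mathrm{poly}(N,1/\sigma,1/\varepsilon)\log(2/\eta)$ sweeps. For canonical approximation of any rank, and for every other multilinear model with a fixed number of blocks, we prove a dichotomy. With probability at least $1-\varepsilon$, either the starting phase delivers factors with condition number at least $\kappa$, or ALS converges to a nondegenerate local minimizer within a bound of the same form, polynomial also in $\kappa$. The first alternative cannot be removed in general. We also show that no such bound holds for ordinary ALS uniformly over all starting points, even for rank one and order three.

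**Key words.** low rank tensor approximation, alternating least squares, high-order power method, smoothed analysis, starting strategy, random walk

**AMS subject classifications.** 15A69, 65K10, 65Y20, 68W20

## 1. Introduction.

Given a tensor $T\in\mathbb R^{I_1\times\cdots\times I_k}$ with $N$ entries, the canonical rank-$r$ approximation problem is to minimize

$$\frac12\Big\|T-\sum_{i=1}^r \mathbf x_i^{(1)}\otimes\cdots\otimes\mathbf x_i^{(k)}\Big\|_F^2. \tag{1.1}$$

Finding a global minimizer is NP-hard already for $r=1$ and $k=3$ [11]. In practice one settles for a local minimizer and seeks it by the alternating least squares (ALS) method. For $r=1$, ALS is the high-order power method (HOPM).

The qualitative theory for rank one is well developed. Wang and Chu [18] proved that for almost every tensor the iterates converge, regardless of the starting point. Uschmajew [17] removed the genericity assumption. The convergence can be sublinear [10], but Hu and Li [13] showed that it is R-linear for generic tensors. For higher rank, Uschmajew [16] proved local linear convergence at minimizers where the Hessian is positive definite modulo scaling.

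None of these results gives a polynomial bound on the number of sweeps that precede the linear regime, or on the number of sweeps per digit within it. Explicit bounds are available under structural assumptions such as orthogonal or incoherent decomposability [2, 12]. General nonconvex optimization methods find approximate second-order stationary points in time polynomial in the reciprocal of the tolerance [14], but such a point need not be near a local minimizer. Locating one is NP-hard even in quadratic programming [1].

Smoothed analysis [15] is the quantitative counterpart of "almost every tensor." An arbitrary input is slightly perturbed at random, and one asks for a bound polynomial in the input size and in the reciprocals of the noise level and the failure probability; compare [3]. It has been applied to algebraic decomposition of low rank tensors with perturbed factors [4] and to convex and gradient dominated optimization [8]. We know of no such bound for locally best approximation of general tensors, even for $r=1$, $k=3$, and standard Gaussian $T$.

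This paper gives such a bound by means of a starting strategy, a topic that Wang and Chu single out for further study [18, section 3.4]. We let the data follow a short random walk that ends at $T$ and perform one ALS sweep per step. For a fixed order $k$ and a randomly perturbed $T$, we prove the following.

- For rank one, with high probability, ALS then converges to a strict locally best approximation. The length of the walk and the number of sweeps per digit are both polynomial (Theorem 3.6).
- For any rank and any multilinear format, with high probability, either ALS converges in the same way to a nondegenerate local minimizer or the factors delivered by the walk are ill-conditioned (Theorem 3.5). The condition number depends on the factors alone. The hypothesis of [16] on the Hessian, which involves the residual, becomes a conclusion.
- The global convergence theorem of [18] has no polynomial version that is uniform over starting points. With inverse polynomial probability, a suitable perturbed tensor has an open set of starting points from which the HOPM takes exponentially long (Theorem 3.7).

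By the last statement, we cannot argue that all nearly stationary points are well behaved. We study only the point that the algorithm reaches, in four steps.

1. Because $T$ is random, a walk ending at $T$ is almost indistinguishable from a walk whose steps are independent of its past.
2. Along the latter walk, the expected total decrease produced by all sweeps is bounded. At a typical time, therefore, ALS gains little.
3. Fresh noise excites every mode of the linearized sweep. A slow or unstable mode would accumulate the noise and produce a large gain.
4. Hence, at a typical time, the linearized sweep is stable with an inverse polynomial margin, and ordinary ALS converges from there.

Adding diminishing noise to the data is an established heuristic in combinatorial local search [7]. Continuation in the data underlies the smoothed analysis of complex polynomial systems [6]. There a generic path avoids the singular instances. Our real path may cross them, and step 2 takes the place of a condition estimate along the path. Bounding a displacement by the decrease in the objective is the "improve or localize" device of [14].

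We count sweeps in exact arithmetic. The exponents are large and have not been optimized. We do not decide whether ordinary ALS, from a starting point independent of the data, obeys a similar bound.

Section 2 describes the setting and the algorithm. Section 3 contains the convergence analysis, and the lower bound is proved in section 5.

## 2. Preliminaries.

Vectors and tensors carry the Euclidean norm. Linear and multilinear maps carry the operator norm, unless the Frobenius norm $\|\cdot\|_F$ is indicated. The $i$th largest singular value is denoted by $\mathrm{sv}_i$.

### 2.1. Multilinear models.

Fix $k\ge2$. A *model* is a nonzero $k$-linear map

$$\Phi:\mathbb R^{D_1}\times\cdots\times\mathbb R^{D_k}\to\mathbb R^N .$$

In (1.1), the $\ell$th block of the argument $x$ is the $\ell$th factor matrix. Tucker, tensor train, and tensor ring formats are also models. Write

$$f_T(x)=\tfrac12\|T-\Phi(x)\|^2,\qquad g_T(x)=\nabla f_T(x)=J(x)^\top(\Phi(x)-T),$$

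where $J=[J_1,\dots,J_k]$ is the Jacobian of $\Phi$. Let $R$ be the maximal rank of $J(x)$ over all $x$. A local minimizer $x$ of $f_T$ is *nondegenerate* if $J(x)$ has rank $R$ and

$$\ker\nabla^2f_T(x)=\ker J(x).$$

### 2.2. ALS method.

A sweep $x\mapsto\mathcal A_T(x)$ minimizes $f_T$ over the blocks $1,\dots,k$ in turn. If a subproblem has several solutions, any fixed Borel rule may select one. After a sweep, $\Phi(\mathcal A_T(x))$ is the orthogonal projection of $T$ onto a subspace, so

$$\|\Phi(\mathcal A_T(x))\|^2+2f_T(\mathcal A_T(x))=\|T\|^2. \tag{2.1}$$

For rank one, normalizing the blocks of the ALS iterates gives the iterates $\mathbf u^{(\ell)}$ of the HOPM [17].

### 2.3. Condition of the factors.

For $\kappa\ge2$, call $x$ *$\kappa$-regular* if

- (a) $\mathrm{sv}_R(J(x))\ge1/\kappa$, and $\|J_\ell(x)v\|\ge\|v\|/\kappa$ for all $\ell$ and $v$;
- (b) $\Phi$ and its first three derivatives have norm at most $\kappa$ on the ball of radius $1/\kappa$ about $x$.

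Let $\mathcal G$ be the group of invertible block diagonal linear maps $\Gamma$ with $\Phi\circ\Gamma=\Phi$. It contains the usual rescalings of the factors. Define

$$\operatorname{cond}(x)=\inf\{\kappa:\ \Gamma x\text{ is $\kappa$-regular for some }\Gamma\in\mathcal G\}.$$

For (1.1), this number is controlled by familiar quantities. Let $\lambda_1,\dots,\lambda_r>0$ be the norms of the rank-one terms. Let the columns of $U_i$ be an orthonormal basis of the tangent space to the rank-one tensors at the $i$th term. The condition number of Breiding and Vannieuwenhoven [5] is

$$\chi=\Big(\min_{\|v\|=1}\|[U_1,\dots,U_r]v\|\Big)^{-1}.$$

Suppose $\chi<\infty$, and rescale all factors of the $i$th term to have norm $a_i=\lambda_i^{1/k}$. The Jacobian of that term has range $\operatorname{range}U_i$. Its nonzero singular values are at least $a_i^{k-1}$, and its restriction to each block is $a_i^{k-1}$ times an isometry. Within distance one, the term and its first three derivatives are bounded by $k^3(1+a_i)^k$. The rescaled point is therefore $\kappa$-regular whenever

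$$\kappa\ \ge\ k^32^k\,r\,\chi\,\max_i\max\{\lambda_i,\lambda_i^{-1}\}. \tag{2.2}$$

Thus a large value of $\operatorname{cond}(x)$ indicates a very large term, a very small term, or nearly dependent tangent spaces. For $r=1$ we have $\chi=1$.

### 2.4. Random walk start.

For $0<\sigma\le1$, call a random $T\in\mathbb R^N$ *$\sigma$-smooth* if $\mathbb E\|T\|^2\le1$ and

$$|\mathbb P(T\in B)-\mathbb P(T+E\in B)|\le\|E\|/\sigma \tag{2.3}$$

for every $E\in\mathbb R^N$ and every Borel set $B$. The moment condition only fixes the scale. The main example is $T=\bar T+\sigma G$, where $G$ is standard Gaussian and $\bar T$ is any tensor with $\|\bar T\|^2+\sigma^2N\le1$. Applying (2.3) to half-spaces gives

$$\mathbb P(|\langle T,X\rangle|\le a)\le2a/\sigma\qquad\text{for }\|X\|=1. \tag{2.4}$$

Let $\mathcal I$ be any Borel map assigning an initial guess to the data. It may be constant, or it may be computed from a truncated higher-order SVD, for example. The starting strategy has a single integer parameter $n$.

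**Algorithm 1.** (Random walk start.)

1. Set $\delta=n^{-9}$ and $m=n^{16}$.
2. Draw $j$ uniformly from $\{1,\dots,m\}$ and draw standard Gaussian $G_1,\dots,G_j\in\mathbb R^N$, all independently of each other and of $T$.
3. Set $T_{[0]}=T-\delta(G_1+\cdots+G_j)$ and $x_{[0]}=\mathcal A_{T_{[0]}}(\mathcal I(T_{[0]}))$.
4. For $p=1,\dots,j$, set $T_{[p]}=T_{[p-1]}+\delta G_p$ and $x_{[p]}=\mathcal A_{T_{[p]}}(x_{[p-1]})$.
5. Return $x_{[j]}$.

Note that $T_{[j]}=T$. We continue with ordinary ALS, $x_{[p+1]}=\mathcal A_T(x_{[p]})$ for $p\ge j$. The problem being solved is thus the one for the given $T$, with no added noise left in it.

## 3. Polynomial convergence.

### 3.1. Linearization of a sweep.

Let $\bar x$ be $\kappa$-regular and let $\|\bar T\|\le\kappa$. Put $\bar J=J(\bar x)$ and $H=\nabla^2f_{\bar T}(\bar x)$. Let $M$ be the block lower triangular part of $H$, including the diagonal. Its diagonal blocks are $\bar J_\ell^\top\bar J_\ell$, so it is invertible. Let $P$ be the orthogonal projection onto the $R$-dimensional space $V=\operatorname{range}\bar J^\top$, and define

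$$Q=P(I-HM^{-1})|_V:V\to V. \tag{3.1}$$

This operator describes the action of a sweep on the gradient. Working with gradients removes the directions in which the parametrization is redundant.

**Lemma 3.1.** *There is a constant $c_1\ge4$, depending only on $k$, such that the following holds with $L=\kappa^{c_1}$. First, $6\kappa^2\|M^{-1}\|\le L$. Next, let $\|T-\bar T\|+\|x-\bar x\|\le1/L$, and put*

$$g=g_T(x),\qquad x^+=\mathcal A_T(x),\qquad\Delta=f_T(x)-f_T(x^+).$$

*Then*

$$\|g\|\le2\|Pg\|. \tag{3.2}$$

*If also $\min\{\|g\|,\sqrt\Delta\}\le1/L$, then*

$$\|x^+-x\|\le L\min\{\|g\|,\sqrt\Delta\},\qquad\|g\|\le L\sqrt\Delta, \tag{3.3}$$

$$\|Pg_T(x^+)-QPg\|\le L\rho\|g\|,\qquad\rho:=\|T-\bar T\|+\|x-\bar x\|+\|g\|. \tag{3.4}$$

*Proof.* Write $a\lesssim b$ if $a\le\kappa^cb$ with $c$ depending only on $k$. None of these exponents depends on $c_1$, which is chosen last.

Let $\mathcal B$ be the ball of radius $1/(4\kappa^2)$ about $\bar x$. On $\mathcal B$ we have $\|J-\bar J\|\le1/(4\kappa)$, so condition (a) holds there with $2\kappa$ in place of $\kappa$. For $\|T-\bar T\|\le1$, the residual has norm at most $3\kappa$ on $\mathcal B$. Hence, for $y\in\mathcal B$,

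$$\|\nabla^2f_T(y)\|\le4\kappa^2,\qquad\|\nabla^2f_T(y)-H\|\le6\kappa^2(\|y-\bar x\|+\|T-\bar T\|). \tag{3.5}$$

Since $R$ is the maximal rank, every nonzero singular value of $J(x)$ is at least $1/(2\kappa)$. Thus $g=J(x)^\top w$ for some $w$ with $\|w\|\le2\kappa\|g\|$. It follows that

$$\|(I-P)g\|=\|(I-P)(J(x)-\bar J)^\top w\|\le2\kappa^2\|x-\bar x\|\,\|g\|, \tag{3.6}$$

which gives (3.2).

Let $z_0=x$ and $z_\ell=z_{\ell-1}+e_\ell$ be the successive points of the sweep. If $z_{\ell-1}\in\mathcal B$, the normal equations give

$$\|e_\ell\|\le4\kappa^2\big(\|g\|+4\kappa^2\|z_{\ell-1}-x\|\big).$$

The $\ell$th update lowers $f_T$ by $\frac12\|J(z_{\ell-1})e_\ell\|^2$, so also $\|e_\ell\|^2\le8\kappa^2\Delta$. By induction on $\ell$, for $c_1$ large, all $z_\ell$ lie in $\mathcal B$ and

$$\|z_\ell-x\|\lesssim\min\{\|g\|,\sqrt\Delta\}.$$

Put $e=x^+-x$. The $\ell$th block of $g_T(z_\ell)$ vanishes, so (3.5) gives $\|g\|\lesssim\|e\|$. This proves (3.3).

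Expanding the same $k$ equations about $x$, and then expanding $g_T(x^+)$, we obtain from (3.5)

$$\|g+Me\|\lesssim\rho\|g\|,\qquad\|g_T(x^+)-g-He\|\lesssim\rho\|g\|.$$

Block forward substitution gives $\|M^{-1}\|\lesssim1$. Eliminating $e$ yields

$$\|g_T(x^+)-(I-HM^{-1})g\|\lesssim\rho\|g\|.$$

By (3.6), replacing $g$ by $Pg$ on the left causes an error of the same order. This proves (3.4). □

Through the end of section 3.4, assume that

$$0<\varepsilon<1,\qquad\kappa\ge\frac2{\sqrt\varepsilon},\qquad n\ge\frac1\varepsilon\max\Big\{2^{18}L^6,\frac{4\sqrt N}\sigma\Big\}. \tag{3.7}$$

Put $K=n^3$ and $A=4n^2/\varepsilon$. Then

$$\delta=K^{-3},\qquad m\delta^2=n^{-2},\qquad2K\le m,\qquad N\le A,\qquad2^{16}L^6A\le K. \tag{3.8}$$

### 3.2. Small gains at a typical time.

From an initial pair $(S_0,y_0)$ and independent standard Gaussian $G_1,G_2,\dots$, define a Markov chain and its *gains* by

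$$S_p=S_{p-1}+\delta G_p,\qquad y_p=\mathcal A_{S_p}(y_{p-1}),\qquad\Delta_p=f_{S_p}(y_{p-1})-f_{S_p}(y_p)\ge0. \tag{3.9}$$

Call a deterministic pair $(\bar T,\bar x)$ *quiet* if the chain started there satisfies

$$\mathbb E\sum_{p=1}^{2K}\Delta_p\le2KA\delta^2. \tag{3.10}$$

This is a property of the pair. The additional steps that define it are never performed by the algorithm.

**Lemma 3.2.** *If $T$ is $\sigma$-smooth, then with probability at least $1-3\varepsilon/4$ the pair $(T,x_{[j]})$ is quiet and $f_T(x_{[j]})\le f_T(x_{[0]})+\varepsilon$.*

*Proof.* Run (3.9) with $S_0$ distributed as $T$ and independent of $j$ and the $G_p$, and with $y_0=\mathcal A_{S_0}(\mathcal I(S_0))$. The triple $(S_j,y_0,y_j)$ is a function of $(S_0,j,G_1,\dots,G_j)$. The triple $(T,x_{[0]},x_{[j]})$ is the same function with $T_{[0]}$ in place of $S_0$.

Given $j$ and the $G_p$, the law of $T_{[0]}$ is a translate of the law of $S_0$. By (2.3), the probabilities that the two triples belong to any given Borel set differ by at most

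$$\frac\delta\sigma\,\mathbb E\|G_1+\cdots+G_j\|\le\frac{\sqrt N}{\sigma n}\le\frac\varepsilon4. \tag{3.11}$$

It remains to study $(S_j,y_0,y_j)$. We have

$$f_{S_p}(y_p)-f_{S_{p-1}}(y_{p-1})=-\Delta_p+\delta\langle G_p,S_{p-1}-\Phi(y_{p-1})\rangle+\tfrac12\delta^2\|G_p\|^2.$$

All terms are integrable by (2.1), and the inner product has mean zero. Since $f\ge0$ and $\mathbb Ef_{S_0}(y_0)\le\frac12$, summation gives

$$\mathbb E\sum_{p=1}^{2m}\Delta_p\le\frac12+mN\delta^2\le1. \tag{3.12}$$

Each index belongs to at most $2K$ of the $m$ windows $\{j+1,\dots,j+2K\}$. The expected gain in the random window is therefore at most $2K/m$. By the Markov property and Markov's inequality, $(S_j,y_j)$ fails to be quiet with probability at most $1/(Am\delta^2)=\varepsilon/4$.

A second telescoping sum gives

$$f_{S_j}(y_j)-f_{S_j}(y_0)=-\sum_{p=1}^j\Delta_p+\delta\sum_{p=1}^j\langle G_p,\Phi(y_0)-\Phi(y_{p-1})\rangle.$$

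The last term is a martingale evaluated at an independent time. By (2.1) and the bound $\mathbb E\|S_p\|^2\le2$ for $p\le m$, its second moment is at most $6/n^2$. It exceeds $\varepsilon$ with probability at most $6/(n\varepsilon)^2\le\varepsilon/4$. Adding the three error probabilities proves the lemma. □

No regularity was used in this proof. The iterates may pass through degenerate regions or jump between basins during the walk.

### 3.3. Stability of quiet pairs.

We need an elementary small ball estimate. Let $Y$ be a centered Gaussian vector whose covariance has eigenvalues $\tau_i$. For every fixed vector $a$ and every $t>0$,

$$\mathbb P(\|a+Y\|\le t)\le e^{1/2}\,\mathbb Ee^{-\|a+Y\|^2/(2t^2)}\le e^{1/2}\prod_i\Big(1+\frac{\tau_i}{t^2}\Big)^{-1/2}\le e^{1/2}\Big(1+\frac{\mathbb E\|Y\|^2}{t^2}\Big)^{-1/2}. \tag{3.13}$$

The same bound holds for a random $a$ independent of $Y$. In particular, if the probability is at least $\frac12$, then $\mathbb E\|Y\|^2\le16t^2$.

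**Lemma 3.3.** *Let $(\bar T,\bar x)$ be quiet, with $\bar x$ $\kappa$-regular and $\|\bar T\|\le\kappa$. Then*

$$W:=\sum_{i=0}^{K-1}\|Q^i\|_F^2\le\frac K4,\qquad\|g_{\bar T}(\bar x)\|\le\frac1{32K^2L^2}. \tag{3.14}$$

*Proof.* Run (3.9) from $(\bar T,\bar x)$. By (3.10), there is a deterministic $\nu\in\{K+1,\dots,2K\}$ with $\mathbb E\Delta_\nu\le2A\delta^2$. Let $\mathcal E$ be the event that

$$\sum_{p=1}^{2K}\Delta_p\le16KA\delta^2,\qquad\Delta_\nu\le16A\delta^2,\qquad\sum_{p=1}^{2K}\|G_p\|^2\le16KA.$$

Each condition fails with probability at most $\frac18$, so $\mathbb P(\mathcal E)>\frac12$.

We first localize the chain. On $\mathcal E$, both $\sum_{p\le2K}\sqrt{\Delta_p}$ and $\delta\sum_{p\le2K}\|G_p\|$ are at most $6K\delta\sqrt A$. Put

$$\rho_0=18LK\delta\sqrt A,\qquad g_p=g_{S_p}(y_{p-1}).$$

By (3.8), $\rho_0\le1/L$. Induction with (3.3) shows that, on $\mathcal E$, Lemma 3.1 applies to each of the $2K$ sweeps, with

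$$\|y_p-\bar x\|\le6LK\delta\sqrt A,\qquad\|g_p\|\le L\sqrt{\Delta_p},\qquad\rho\le\rho_0.$$

Next we linearize. Put $s_p=Pg_p$, and define $r_{p+1}$ by

$$s_{p+1}=Qs_p-\delta\bar J^\top G_{p+1}+r_{p+1}. \tag{3.15}$$

Since $g_{p+1}=g_{S_p}(y_p)-\delta J(y_p)^\top G_{p+1}$, estimate (3.4) gives, on $\mathcal E$,

$$\|r_{p+1}\|\le L^2\rho_0\big(\sqrt{\Delta_p}+\delta\|G_{p+1}\|\big),\qquad\Big(\sum_{p=2}^{2K}\|r_p\|^2\Big)^{1/2}\le8L^2\rho_0\delta\sqrt{KA}.$$

Iterating (3.15) over the $K$ steps ending at $\nu$ yields

$$s_\nu=Q^Ks_{\nu-K}+\delta Y+\sum_{i=0}^{K-1}Q^ir_{\nu-i},\qquad Y:=-\sum_{i=0}^{K-1}Q^i\bar J^\top G_{\nu-i}.$$

The vector $Y$ is centered Gaussian and independent of $s_{\nu-K}$. Since $\bar J^\top\bar J\succeq\kappa^{-2}I$ on $V$,

$$\mathbb E\|Y\|^2=\sum_{i=0}^{K-1}\|Q^i\bar J^\top\|_F^2\ge W/\kappa^2.$$

On $\mathcal E$, the bound on $\Delta_\nu$ and the Cauchy–Schwarz inequality give

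$$\|\delta^{-1}Q^Ks_{\nu-K}+Y\|\le t:=4L\sqrt A+8L^2\rho_0\sqrt{KA}\,\sqrt W.$$

The number $t$ is deterministic, and this inequality holds with probability greater than $\frac12$. By (3.13),

$$\sqrt W\le4\kappa t\le16L^2\sqrt A+32L^3\rho_0\sqrt{KA}\,\sqrt W.$$

The coefficient of $\sqrt W$ on the right is $576L^4AK^{-3/2}$, which is at most $\frac12$ by (3.8). Hence $W\le1024L^4A\le K/4$.

Finally, $g_{\bar T}(\bar x)=g_1+\delta\bar J^\top G_1$. Evaluating the right side at any outcome in $\mathcal E$ gives

$$\|g_{\bar T}(\bar x)\|\le8L\delta\sqrt{KA}\le\frac1{32K^2L^2}.\qquad\square$$

The powers of $Q$ could a priori be exponentially large. The proof succeeds because the same quantity $W$ bounds the amplified noise from below and the amplified nonlinear error from above.

### 3.4. Convergence for arbitrary rank.

The remaining step is deterministic.

**Lemma 3.4.** *Let $\bar x$ be $\kappa$-regular, let $\|\bar T\|\le\kappa$, and assume (3.14). Then the iterates $x_p=\mathcal A_{\bar T}^p(\bar x)$ converge to a nondegenerate local minimizer $x_*$ of $f_{\bar T}$, and*

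$$\|x_p-x_*\|\le\frac1{4KL}\Big(1-\frac1{2K}\Big)^p. \tag{3.16}$$

*The nonzero eigenvalues of $\nabla^2f_{\bar T}(x_*)$ are at least $1/(KL)$.*

*Proof.* By (3.14), some $q$ with $1\le q<K$ satisfies $\|Q^q\|\le\frac12$. Define a norm on $V$ by $|s|=\sum_{i=0}^{q-1}\|Q^is\|$. Then

$$\|s\|\le|s|\le\sqrt{qW}\,\|s\|\le\tfrac K2\|s\|,\qquad|Qs|\le|s|-\tfrac12\|s\|. \tag{3.17}$$

Consider the open set

$$\mathcal U=\Big\{x:\ \|x-\bar x\|+5KL\|g_{\bar T}(x)\|<\frac1{4KL}\Big\},$$

which contains $\bar x$ by (3.14). Start ALS at any $x_0\in\mathcal U$, and write $g_i=g_{\bar T}(x_i)$ and $s_i=Pg_i$. Whenever

$$\|x_i-\bar x\|+\|g_i\|<\frac1{4KL}, \tag{3.18}$$

the estimates (3.2), (3.4), and (3.17) give

$$|s_{i+1}|\le|s_i|-\tfrac14\|s_i\|\le\Big(1-\frac1{2K}\Big)|s_i|. \tag{3.19}$$

Suppose that (3.18) holds for all $i<p$. Then $\sum_{i<p}\|s_i\|\le4|s_0|\le2K\|g_0\|$. By (3.2) and (3.3),

$$\|x_p-x_0\|\le4KL\|g_0\|.$$

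In particular, (3.2) applies at $x_p$ and gives $\|g_p\|\le2|s_p|\le K\|g_0\|$. Since $x_0\in\mathcal U$, (3.18) holds for $i=p$. It therefore holds for all $i$, and

$$\sum_{i\ge p}\|x_{i+1}-x_i\|\le8L|s_p|\le4KL\|g_0\|\Big(1-\frac1{2K}\Big)^p. \tag{3.20}$$

Thus the iterates converge to a critical point $\omega(x_0)$. For $x_0=\bar x$ we obtain (3.16) with $x_*=\omega(\bar x)$, and $x_*\in\mathcal U$.

By (3.20), $\omega(x)\to x_*$ as $x\to x_*$. A real polynomial has finitely many critical values, so $f_{\bar T}(\omega(x))=f_{\bar T}(x_*)$ for all $x$ near $x_*$. Since ALS does not increase the objective, $f_{\bar T}(x)\ge f_{\bar T}(x_*)$ for these $x$. Hence $x_*$ is a local minimizer.

Let $H_*=\nabla^2f_{\bar T}(x_*)$. The rank of $J$ equals $R$ near $x_*$, so the level set of $\Phi$ through $x_*$ is locally a manifold with tangent space $\ker J(x_*)$. Its points near $x_*$ are also local minimizers. Consequently $\ker J(x_*)\subseteq\ker H_*$, and $\operatorname{rank}H_*\le R$.

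Conversely, (3.17) shows that for $s\in V$,

$$\|HM^{-1}s\|\ge\|(I-Q)s\|\ge\frac2K\big(|s|-|Qs|\big)\ge\frac{\|s\|}K.$$

Thus $\mathrm{sv}_R(H)\ge1/(K\|M^{-1}\|)\ge6\kappa^2/(KL)$. By (3.5) and (3.16), $\|H_*-H\|\le6\kappa^2/(4KL)$. Hence $\mathrm{sv}_R(H_*)\ge1/(KL)$, which proves the remaining assertions. □

We can now state the main result.

**Theorem 3.5.** *For each $k\ge2$ there is a constant $c$ with the following property. Let $\Phi$ be any $k$-linear model, $\mathcal I$ any initialization rule, and $T$ any $\sigma$-smooth random tensor with $N$ entries. Let*

$$0<\varepsilon<1,\qquad\kappa\ge\frac2{\sqrt\varepsilon},\qquad n\ge\frac1\varepsilon\Big(\kappa^c+\frac{4\sqrt N}\sigma\Big).$$

*With probability at least $1-\varepsilon$ over $T$ and the walk, the output of Algorithm 1 satisfies $f_T(x_{[j]})\le f_T(x_{[0]})+\varepsilon$, and at least one of the following holds.*

1. *$\operatorname{cond}(x_{[j]})\ge\kappa$.*
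2. *Ordinary ALS started at $x_{[j]}$ converges to a nondegenerate local minimizer $x_*$ of $f_T$, and*

$$\|\Phi(x_{[j+p]})-\Phi(x_*)\|\le\Big(1-\frac1{2n^3}\Big)^p\qquad\text{for all }p\ge0.$$

*More precisely, on the same event, whenever $\Gamma\in\mathcal G$ makes $\Gamma x_{[j]}$ $\kappa$-regular, the second alternative holds with*

$$\|\Gamma(x_{[j+p]}-x_*)\|\le\frac1{4\kappa}\Big(1-\frac1{2n^3}\Big)^p, \tag{3.21}$$

*and the nonzero eigenvalues of $\nabla^2f_T(\Gamma x_*)$ are at least $n^{-4}$.*

*Proof.* Take $c=6c_1+18$, so that (3.7) holds. We have $\mathbb P(\|T\|>\kappa)\le\varepsilon/4$. By Lemma 3.2, with probability at least $1-\varepsilon$, the pair $(T,x_{[j]})$ is quiet, $\|T\|\le\kappa$, and the stated bound on $f_T(x_{[j]})$ holds. Fix such an outcome.

If $\operatorname{cond}(x_{[j]})<\kappa$, some $\Gamma\in\mathcal G$ makes $\Gamma x_{[j]}$ $\kappa$-regular. For any such $\Gamma$, the maps $\Gamma\circ\mathcal A_S\circ\Gamma^{-1}$ are again ALS sweeps, possibly with a different selection rule. Conjugation preserves all gains, so $(T,\Gamma x_{[j]})$ is quiet for that rule. Lemmas 3.3 and 3.4 hold for every selection rule. They give the assertions, because $\kappa\le L\le n$ and $\Phi$ is $\kappa$-Lipschitz on the ball in condition (b). □

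In the second alternative, accuracy $\eta$ is reached after at most

$$n^{16}+1+\lceil2n^3\log(1/\eta)\rceil \tag{3.22}$$

sweeps in total. The residual at the limit may be large, and no condition is placed on the iterates before $x_{[j]}$.

### 3.5. Rank-one approximation.

For rank one, the first alternative can be excluded.

**Theorem 3.6.** *For each $k\ge2$ there is a constant $c'$ with the following property. Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$ be $\sigma$-smooth and let $0<\varepsilon<1$. Run Algorithm 1 for rank-one approximation from any fixed initial guess with nonzero factors, with*

$$n\ge\sqrt N\Big(\frac2{\varepsilon\sigma}\Big)^{c'}.$$

*With probability at least $1-\varepsilon$, the subsequent ALS approximations converge to a strict locally best rank-one approximation $\lambda_*\mathbf u_*^{(1)}\otimes\cdots\otimes\mathbf u_*^{(k)}$ of $T$, and the normalized factors satisfy*

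$$\|\mathbf u^{(\ell)}_{[j+p]}-\mathbf u_*^{(\ell)}\|\le\Big(1-\frac1{2n^3}\Big)^p,\qquad\ell=1,\dots,k,\quad p\ge0.$$

*Proof.* By (2.2), we need upper and lower bounds on $\|\Phi(x_{[j]})\|$. Let $X$ be the unit rank-one tensor determined by the initial guess. For the chain in the proof of Lemma 3.2, write $\Phi(y_p)=\lambda_pX_p$ with $\lambda_p\ge0$ and $\|X_p\|=1$.

The first update of a sweep can rescale the current approximation freely. Together with (2.1), this gives

$$\lambda_0\ge|\langle S_0,X\rangle|,\qquad\lambda_p\ge|\langle S_p,X_{p-1}\rangle|=|\lambda_{p-1}+\delta\langle G_p,X_{p-1}\rangle|.$$

In particular, all $\lambda_p$ are positive almost surely, and

$$\lambda_j\ge|\langle S_0,X\rangle|+Z,\qquad Z:=\delta\sum_{p=1}^j\langle G_p,X_{p-1}\rangle,\qquad\mathbb EZ^2\le n^{-2}.$$

Put $t=\varepsilon\sigma/32$. By (2.4), $\mathbb P(\lambda_j\le t)\le4t/\sigma+(nt)^{-2}$. We transfer this estimate by (3.11) and use $\|\Phi(x_{[j]})\|\le\|T\|$. For $c'$ large,

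$$\mathbb P\big(\|\Phi(x_{[j]})\|\notin[t,1/t]\big)\le\frac{4t}\sigma+\frac1{(nt)^2}+\frac{\sqrt N}{\sigma n}+t^2\le\frac\varepsilon2.$$

Apply Theorem 3.5 with failure probability $\varepsilon/2$ and $\kappa=k^32^k/t$. Its hypotheses hold for $c'$ large. Outside the two exceptional events, the positive rescaling $\Gamma$ that balances the factors makes $\Gamma x_{[j]}$ $\kappa$-regular, by (2.2).

The balanced factors have norm at least $1/\kappa$. By (3.21), their limits have norm at least $3/(4\kappa)$. The inequality

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|}$$

now gives the estimate for the normalized factors. Finally, $\Phi$ is a submersion onto the manifold of nonzero rank-one tensors. Nondegeneracy of $x_*$ therefore makes $\Phi(x_*)$ a strict local minimizer of the distance to $T$ on that manifold. □

### 3.6. Two obstructions.

The first alternative of Theorem 3.5 cannot be dropped in general. For rank-two approximation in $\mathbb R^{2\times2\times2}$ we have $R=N=8$, so a nondegenerate local minimizer has zero residual. The tensors of rank three contain an open set [9], and this set supports $\sigma$-smooth distributions for small $\sigma$. For such a distribution, the second alternative never occurs.

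Nor is random perturbation of the input enough to make ordinary ALS fast from every starting point. In the next theorem, a *stationary point* is a critical point of $\langle T,\mathbf u\otimes\mathbf v\otimes\mathbf w\rangle$ on the product of unit spheres. The proof is in the appendix.

**Theorem 3.7.** *There is a constant $C$ such that, for every sufficiently large $d$, there is a $\sigma$-smooth Gaussian tensor $T=\bar T+\sigma G$ of size $(d+1)\times(d+1)\times\frac{d(d+1)}2$, with $\sigma\ge d^{-C}$, having the following property. With probability at least $1/(Cd)$, there is a nonempty open set of starting points, depending on $T$, from which the HOPM stays at distance at least $d^{-C}$ from every stationary point during its first $\lfloor2^{d/3}\rfloor$ sweeps.*

Taking $\varepsilon=1/(2Cd)$ rules out any bound of the form $\mathrm{poly}(N,1/\sigma,1/\varepsilon)\log(2/\eta)$ that holds for all starting points simultaneously.

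## 4. Conclusion.

With a random walk start, ALS computes a locally best rank-one approximation of a randomly perturbed tensor of fixed order, with high probability, in polynomially many sweeps. The dependence on the accuracy is logarithmic. For higher rank and other multilinear formats, the only remaining obstacle, outside an event of small probability, is ill-conditioning of the factors themselves. The argument converts a bound on the total decrease of the objective into a bound on the powers of the linearized sweep.

The exponent in (3.22) is too large to prescribe a practical length for the walk, and the best exponent is unknown. Also, the slow starting points in Theorem 3.7 depend on the data. Whether ordinary ALS from a starting point independent of the data has polynomial smoothed complexity remains open.

## 5. Appendix: Proof of Theorem 3.7.

We construct a tensor with exponentially many degenerate stationary points. With probability of order at least $1/d$, a small perturbation removes one of them by an exponentially small margin, and the HOPM stalls where it used to be.

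Positive scaling of $T$ changes neither the HOPM nor the stationary points. We may therefore arrange $\mathbb E\|T\|^2\le1$ at the end by a polynomial rescaling. All implied constants below are absolute.

### 5.1. A tensor with many folds.

Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, and put $F_0=1-1/d$ and $\alpha=\sqrt{2F_0}$. The slices of $\bar T$ in the third mode are

$$A_{ij}=\frac{e_ie_j^\top+e_je_i^\top}{\sqrt2}\quad(1\le i<j\le d),\qquad A_{0i}=\frac\alpha2(e_0e_i^\top+e_ie_0^\top)\quad(1\le i\le d),$$

except that $e_0e_0^\top$ is added to $A_{01}$. Write $\lambda_T(\mathbf u,\mathbf v,\mathbf w)=\langle T,\mathbf u\otimes\mathbf v\otimes\mathbf w\rangle$ and

$$F(\mathbf u,\mathbf v)=\sum_{0\le i<j\le d}(\mathbf u^\top A_{ij}\mathbf v)^2.$$

Where $F>0$, let $\widehat{\mathbf w}(\mathbf u,\mathbf v)$ be the unit vector with entries $\mathbf u^\top A_{ij}\mathbf v/\sqrt F$. Then

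$$\lambda_{\bar T}=\sqrt F\,\big(1-\tfrac12\|\mathbf w-\widehat{\mathbf w}\|^2\big). \tag{5.1}$$

For each $b\in\{\pm1\}^d$ with $b_1=1$, put $\mathbf u_b=(0,b)/\sqrt d$ and $\mathbf w_b=\widehat{\mathbf w}(\mathbf u_b,\mathbf u_b)$.

If $\mathbf u=(s,\sqrt{1-s^2}\,\omega)$ with $\|\omega\|=1$, direct expansion gives

$$F(\mathbf u,\mathbf u)=F_0-(1-s^2)^2\sum_{i=1}^d\Big(\omega_i^2-\frac1d\Big)^2+2\alpha s^3\sqrt{1-s^2}\,\omega_1+\frac{s^4}d. \tag{5.2}$$

If $\xi\perp\mathbf u_b$ is a unit vector, then

$$F(\mathbf u_b\cos t+\xi\sin t,\ \mathbf u_b\cos t-\xi\sin t)=F_0-2t^2\Big(F_0-\frac{1-\xi_0^2}d\Big)+O(t^4). \tag{5.3}$$

Since $F$ is symmetric in its arguments, its Hessian has no terms coupling the directions $(\xi,\xi)$ and $(\xi',-\xi')$.

Equations (5.1)–(5.3) show that $z_b=(\mathbf u_b,\mathbf u_b,\mathbf w_b)$ is stationary for $\lambda_{\bar T}$. The Hessian there has a one-dimensional kernel, and its other eigenvalues are at most $-d^{-O(1)}$. The kernel is spanned by $(e_0,e_0,\dot{\mathbf w}_b)$, where $\dot{\mathbf w}_b$ has entries $b_i\sqrt{2/d}$ in the positions $(0,i)$ and zeros elsewhere. The third derivative of $\lambda_{\bar T}$ along this vector is $6\sqrt{2/d}$.

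Take normal coordinates $(s,y)$ at $z_b$, where $s$ is the coefficient of the kernel vector and $y$ is orthogonal to it. Derivatives of $\lambda_T$ of any fixed order in $(s,y,T)$ are bounded by $d^{O(1)}$ near this point. The implicit function theorem therefore gives a coordinate box and a ball about $\bar T$, all of radii $d^{-O(1)}$, in which the following hold.

- The function $\lambda_T$ has negative definite Hessian in $y$ and a unique critical point $y(s,T)$ in that variable.
- The reduced function $\psi_b(s,T)=\lambda_T(s,y(s,T))$ satisfies $\partial_s^3\psi_b\ge d^{-O(1)}$.
- The derivative $\partial_s\psi_b$ has a unique minimizer $s_b(T)$. The corresponding point $z_b(T)=(s_b(T),y(s_b(T),T))$ lies in the middle half of the box.

Put $\mu_b(T)=\min_s\partial_s\psi_b(s,T)$. Its second derivatives are bounded by $d^{O(1)}$, and $\mu_b(\bar T)=0$. Since $\partial_sy(0,\bar T)=0$, differentiation gives

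$$\nabla\mu_b(\bar T)=E_b:=e_0\otimes\mathbf u_b\otimes\mathbf w_b+\mathbf u_b\otimes e_0\otimes\mathbf w_b+\mathbf u_b\otimes\mathbf u_b\otimes\dot{\mathbf w}_b.$$

In particular,

$$\|E_b\|=2,\qquad|\langle E_b,E_{b'}\rangle|\le4|\langle\mathbf u_b,\mathbf u_{b'}\rangle|\le4(1-2/d)\quad(b\ne b'). \tag{5.4}$$

### 5.2. The random perturbation.

Let $T=\bar T+\sigma G$ and $\beta=2^{-d}$. Choose $\sigma=d^{-O(1)}$ so small that, on the ball $\|T-\bar T\|\le3\sigma\sqrt N$, the preceding construction applies and

$$\|\nabla\mu_b(T)-E_b\|\le\frac1{100N}\qquad\text{for all }b.$$

Let $\mathcal E_b$ be the event that $T$ lies in this ball and $0<\mu_b(T)\le\beta$.

Write $T-\bar T=\tau E_b/2+T^\perp$ with $T^\perp\perp E_b$. With probability at least $\frac34$, we have $\|T^\perp\|\le2\sigma\sqrt N$. For such $T^\perp$, the function $\mu_b$ increases on $-\sigma\le\tau\le\sigma$ with slope at most $3$, from a value below $-\sigma$ to a value above $\sigma$. Hence, for large $d$,

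$$\mathbb P(\mathcal E_b)\ge c_2\beta/\sigma$$

with an absolute constant $c_2>0$.

For $b\ne b'$, the Gram matrix of $E_b$ and $E_{b'}$ has least eigenvalue at least $8/d$, by (5.4). Within the ball, on each plane parallel to their span, the map $(\mu_b,\mu_{b'})$ thus multiplies distances by at least $d^{-1/2}$. The section of $\mathcal E_b\cap\mathcal E_{b'}$ by such a plane has diameter at most $\sqrt{2d}\,\beta$. Therefore

$$\mathbb P(\mathcal E_b\cap\mathcal E_{b'})=O(d\beta^2/\sigma^2).$$

Let $Z$ count how many of the $2^{d-1}$ events $\mathcal E_b$ occur. For large $d$, these estimates give $\mathbb EZ\ge c_2/(2\sigma)\ge1$ and $\mathbb EZ^2=O(d)(\mathbb EZ)^2$. By the Cauchy–Schwarz inequality, $\mathbb P(Z>0)\ge1/(Cd)$.

### 5.3. Slow passage.

Suppose that $\mathcal E_b$ occurs, and start the HOPM at $z_{[0]}=z_b(T)$. Since $\mu_b(T)>0$, the coordinate box contains no stationary point. At $z_{[0]}$, the gradient in the coordinates $(s,y)$ has norm at most $\beta$. The Hessian is negative semidefinite, because its $y$ block is negative definite and its Schur complement is $\partial_s^2\psi_b=0$.

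Taylor's theorem inside the box, and boundedness of $\lambda_T$ outside it, give

$$\lambda_T(z)-\lambda_T(z_{[0]})\le d^{O(1)}\big(\beta\|z-z_{[0]}\|+\|z-z_{[0]}\|^3\big)\qquad\text{for all }z.$$

Each HOPM update raises $\lambda_T$ by half its new value times the squared length of the update [18, equation (3.4)]. Also, $\lambda_T(z_{[0]})\ge\frac12$ for large $d$. By the Cauchy–Schwarz inequality, the distances $h_p=\|z_{[p]}-z_{[0]}\|$ satisfy

$$h_p^2\le4p\big(\lambda_T(z_{[p]})-\lambda_T(z_{[0]})\big)\le pB(\beta h_p+h_p^3),\qquad B=d^{O(1)}. \tag{5.5}$$

We claim that $h_p\le2^{-d/2}$ for all $p\le2^{d/3}$. Suppose this holds at $p-1$. The gradient at $z_{[p-1]}$ then has norm at most $d^{O(1)}2^{-d/2}$. Each of the next three updates moves its factor by at most twice the norm of the current gradient on the product of spheres. Hence, for large $d$,

$$h_p\le d^{O(1)}2^{-d/2}\le\frac1{2pB}.$$

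Now (5.5) gives $h_p\le2pB\beta\le2^{-d/2}$, which proves the claim.

These iterates therefore remain at distance $d^{-O(1)}$ from all stationary points. Finitely many sweeps depend continuously on the starting point, so the same holds, with half the distance, for all starting points in a neighborhood of $z_{[0]}$. □

## REFERENCES

[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] A. Anandkumar, R. Ge, and M. Janzamin, *Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates*, arXiv:1402.5180, 2014.

[3] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[4] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan, *Smoothed analysis of tensor decompositions*, in Proceedings of the 46th ACM Symposium on Theory of Computing, 2014.

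[5] P. Breiding and N. Vannieuwenhoven, *The condition number of join decompositions*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 287–309.

[6] P. Bürgisser and F. Cucker, *On a problem posed by Steve Smale*, Ann. of Math., 174 (2011), pp. 1785–1836.

[7] I. Charon and O. Hudry, *The noising method: A new method for combinatorial optimization*, Oper. Res. Lett., 14 (1993), pp. 133–137.

[8] D. Cortild and C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282, 2026.

[9] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[10] M. Espig and A. Khachatryan, *Convergence of alternating least squares optimisation for rank-one approximation to high order tensors*, arXiv:1503.05431, 2015.

[11] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013), article 45.

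[12] N. Hu, M. A. Iwen, D. Needell, and R. Wang, *Convergence of the alternating least squares algorithm for CP tensor decompositions*, arXiv:2505.14037, 2025.

[13] S. Hu and G. Li, *Convergence rate analysis for the higher order power method in best rank one approximations of tensors*, Numer. Math., 140 (2018), pp. 993–1031.

[14] C. Jin, P. Netrapalli, and M. I. Jordan, *Accelerated gradient descent escapes saddle points faster than gradient descent*, in Proceedings of the 31st Conference on Learning Theory, 2018.

[15] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[16] A. Uschmajew, *Local convergence of the alternating least squares algorithm for canonical tensor approximation*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 639–652.

[17] A. Uschmajew, *A new convergence proof for the higher-order power method and generalizations*, Pac. J. Optim., 11 (2015), pp. 309–321.

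[18] L. Wang and M. T. Chu, *On the global convergence of the alternating least squares method for rank-one approximation to generic tensors*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1058–1072.
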